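Claude

*Autonomous unpublished manuscript*

Technical Note

# On Growing Exact Two-Class Decision Trees in Almost Linear Time

**Abstract.** Given $N$ examples with two classes and $d$ continuous-valued attributes, the entropy minimization heuristic defines a tree of binary threshold tests. The usual procedure for growing this tree takes time of order $dN^2$ in the worst case, even if it evaluates only boundary points. We compute the same tree deterministically in time $dN^{1+o(1)}$, whatever its depth. The bound also holds for the two-class Gini index and, counting real arithmetic operations, for least-squares regression trees. For each fixed number $k$ of classes, we obtain time $O(dN^{2-\varepsilon_k})$ with $\varepsilon_k>0$. With $O(\log^2 N)$ classes and repeated attribute values, the Strong Exponential Time Hypothesis excludes time $O(N^{2-\varepsilon})$, even for two attributes.

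**Keywords.** Induction, decision trees, information entropy minimization, discretization, computational complexity

## 1. Introduction

ID3 (Quinlan, 1986), CART (Breiman, et al., 1984) and their descendants handle a continuous-valued attribute by scanning its sorted values for the best cut point. The scan is repeated at every node. With presorted lists, a node with $n$ examples costs $O(dn)$ (see Ye, 2017), so the work for the whole tree is proportional to $dN$ times the average depth of an example. Nothing in the heuristic keeps this depth small, and on noisy data it often chooses very uneven cuts (Breiman, et al., 1984; Cattaneo, et al., 2022).

Fayyad and Irani (1992) asked how much of this work can be saved without altering the tree. They proved that the best entropy cut is a boundary point between classes, so other cuts need not be evaluated. Elomaa and Rousu (1999) extended this to other criteria and to multiway splits. Such rules leave the worst case quadratic. A recent analysis of least-squares splitting on one attribute also gives a quadratic worst case (Hocking, 2024). Trees with *nearly* best cuts can be maintained efficiently as examples come and go (Bressan, et al., 2022; Bressan & Sozio, 2023), but one changed cut can change the entire subtree below it. For the exact tree, we know of no earlier bound of the form $O(N^{2-\varepsilon})$, even for one attribute.

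We show that the cost of the exact tree depends on the number of classes:

- With two classes, almost linear time suffices on every training set (Theorem 1). The same holds for least-squares regression in real arithmetic.
- With any fixed number of classes, the exponent of $N$ is less than 2 (Theorem 2).
- With $O(\log^2N)$ classes and repeated values, the exponent 2 cannot be lowered unless the Strong Exponential Time Hypothesis (SETH) fails (Theorem 3).

Several ingredients are borrowed. Fukuda, et al. (1996) treat two-class splits as points in the plane. Charging work to the smaller side of a split is due to Hopcroft (1971). For a fixed point set, Sharir and Shaul (2011) showed that emptiness queries are fast when unions of the query regions are simple. Our point set moves after every cut, in a way that depends on earlier answers. The main contribution is a method for handling this motion and this dependence.

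Section 2 defines the tree, and Section 3 explains the difficulty. Section 4 proves the main theorem. Section 5 treats more than two classes.

## 2. The selection criterion and the tree it defines

A *cut* of a set $S$ of examples is a partition $(S_1,S_2)$ obtained by comparing one attribute with a threshold. Attribute values may repeat. Each side must contain at least $\nu$ examples, where $\nu\ge1$ is a given minimum leaf size.

Each example carries a vector, and $v(S)$ is the sum of the vectors in $S$. A criterion is given by a function $\Phi$. Writing $P=v(S_1)$ and $Z=v(S)$, the *value* of the cut is

$$F(P;Z)=\Phi(P)+\Phi(Z-P).$$

Let $I(x)=x\log x$, with natural logarithms and $I(0)=0$. For $k$ classes, let $v(S)=(n_1,\dots,n_k)$ be the class counts, with sum $n$. Minimizing the average class entropy or the Gini index amounts to maximizing $F$ with, respectively,

$$\Phi=\sum_c I(n_c)-I(n)\qquad\text{or}\qquad \Phi=\sum_c n_c^2/n .$$

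Two criteria will be called *planar*:

1. **Two-class entropy.** An example of class $y\in\{0,1\}$ has vector $(1,y)$, and $\Phi(x,y)=I(y)+I(x-y)-I(x)$.
2. **The quadratic criterion.** An example has a real vector $(w,y)$ with $w>0$, and $\Phi(x,y)=y^2/(x+\lambda)$ for a given $\lambda\ge0$.

With $w=1$ and $\lambda=0$, the quadratic criterion is least squares. For $y\in\{0,1\}$ this is equivalent to the Gini index. The general form is the split gain of second-order boosting with positive Hessians (Chen & Guestrin, 2016).

**Definition 1:** The *best* cut among a family of cuts is the one of largest value. Ties go to the lowest-numbered attribute, and then to the lowest threshold. The *greedy tree* splits the training set by its best cut and continues on both sides until no cut exists.

A stopping rule merely deletes nodes from this tree, so it can be applied afterwards.

For entropy and the Gini index, time is measured on a random access machine with words of $O(\log N)$ bits, and attribute values are only compared. We do not assume that logarithms can be evaluated exactly. For the quadratic criterion with real data, we count arithmetic operations and comparisons. We write "polylog" for $(\log N)^{O(1)}$.

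## 3. Discussion of the cost of growing a tree

Suppose there is one attribute, its values are distinct, and the classes alternate along it. Every cut is then a boundary point. The vectors $v(S_1)$ lie on two parallel lines. Along each line, the entropy gain is either identically zero or strictly convex. The best cut therefore removes the first or the last example, and the remainder alternates again. Growing the tree takes $N(N-1)/2$ evaluations. With $d$ copies of the attribute, it takes $d$ times as many.

The waste comes from uneven cuts. A cut that removes $b$ examples can pay for a scan of $O(b)$ entries at each end of each sorted list. It cannot pay for the scan that shows no larger cut to be better. Old scores are of little help, since each removal changes $Z$ and also moves the vectors $v(S_1)$ of every attribute.

We avoid deciding at each node whether a larger cut is better. We guess that small cuts will keep winning, follow the guess through many nodes, and then check all these nodes together. In the plane, each check asks whether a path crosses a curve. Many such curves can be replaced by their envelope, which has few pieces.

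## 4. Two-class trees can be grown in almost linear time

**Theorem 1.** *For either planar criterion, the greedy tree of any $N$ examples with $d$ attributes can be computed deterministically in time*

$$dN\cdot 2^{O(\sqrt{\log N\log\log N})},$$

*with time measured as in Section 2.*

Section 4.1 reduces the problem to checking a batch of guesses. Sections 4.2 and 4.3 provide the elementary tests, and Section 4.4 carries out the check.

### 4.1. Guessing a sequence of cuts

**Definition 2:** A *checking problem* has an ordered list of *positions*, a set of *items*, and a set of *queries*. Each item is an example with an assigned position and a deletion time, possibly infinite. Let $P_i(t)$ be the sum of the vectors of the items that have position at most $i$ and are present at time $t$.

A query consists of a time $t$, an interval $J$ of positions, a vector $Z$, a number $g$, and a relation $\succ$ that is either $>$ or $\ge$. Its *points* are the vectors $P_i(t)$ with $i\in J$. The query is *hit* if one of its points satisfies $F(P_i(t);Z)\succ g$. It is promised that $Z=v(S)$ for a set $S$ of training examples, that each point is the vector of one side of a cut of $S$, and that $g$ is the value of a given cut of $S$.

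The task is to decide whether any query is hit. The *size* of the problem is the largest of the numbers of positions, items and queries.

The following reduction applies to both planar criteria and to any fixed number of classes.

**Lemma 1.** *Suppose every checking problem of size $n\le N$ can be solved in time $nf$, where $f\ge1$ also bounds the time needed to compare two cut values. Then the greedy tree can be computed in time $O(dNf\log^3N)$.*

**Proof:** The *size* of a cut is the number of examples on its smaller side. To *make* the cut is to discard that side, or the left side if the two are equal. The *$b$-best* cut is the best cut of size at most $b$. The *$b$-run* from $S$ makes $b$-best cuts repeatedly, until at least $b$ examples have been discarded or no cut of size at most $b$ exists. It discards fewer than $2b$ examples.

We keep the size and vector of the current set, together with a sorted doubly linked list for each attribute. Deleting an example, or undoing the latest deletion, costs $O(d)$. The $b$-best cut can be found directly in time $O(dbf)$ by reading $b+1$ entries from both ends of each list.

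We compute $b$-runs for powers of two. The case $b=1$ is direct. For $b>1$, perform the following round twice. The second round starts where the first ends.

1. Recursively compute the $(b/2)$-run from the current set. Let its sets be $S_0,\dots,S_\ell$ and its cuts be $c_0,\dots,c_{\ell-1}$.
2. Find the least $t<\ell$ such that $c_t$ is not the $b$-best cut of $S_t$. Put $t=\ell$ if there is none. Keep $c_0,\dots,c_{t-1}$ and undo the other cuts.
3. Find the $b$-best cut of $S_t$ directly and make it. If there is none, stop.

Every cut that is kept is $b$-best. Moreover, a round that does not stop discards at least $b/2$ examples. Indeed, if $t<\ell$, the cut in step 3 has size greater than $b/2$. If $t=\ell$, either step 1 has already discarded $b/2$ examples, or $S_\ell$ has no cut of size at most $b/2$, in which case the cut in step 3 is larger than that. Hence the $b$-run is an initial part of the computed sequence. We undo any excess.

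To implement step 2, fix one of the $2d$ list ends of $S_0$. As positions, take the prefixes from that end that have at most $2b$ entries and are followed by a different attribute value. Each example in these prefixes is an item. Its position is the first prefix containing it, and it is present at time $t$ if it belongs to $S_t$.

For $t<\ell$, fewer than $b/2$ examples have been discarded. So every cut of $S_t$ of size at most $b$, with its smaller side at this end, is induced by one of the positions. Let $J_t$ consist of the positions at which the number $u$ of examples of $S_t$ in the prefix satisfies

$$b/2<u\le b,\qquad \nu\le u\le |S_t|/2 .$$

This is an interval, and a binary tree of counts finds it in time $O(\log N)$.

Both sides of each of these cuts have more than $b/2$ examples, whereas $c_t$ has size at most $b/2$. Hence these cuts all precede $c_t$ in the tie-breaking order, or they all follow it. One of them beats $c_t$ exactly when the query with time $t$, interval $J_t$, vector $v(S_t)$, the value of $c_t$, and the appropriate relation is hit.

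Binary search on $t$ finds the first hit with $O(\log N)$ checking problems per list end, each of size at most $\min(2b,N)$. The time for a $b$-run therefore satisfies

$$\mathrm{Time}(b)\le 2\,\mathrm{Time}(b/2)+O(dbf\log N),$$

and so it is $O(dbf\log^2N)$.

Finally, choose $b$ with $|S|\le b<2|S|$. The $b$-run from $S$ is then the path of the greedy tree that follows larger children down to a leaf. The discarded sets are disjoint, and each has at most $|S|/2$ examples. Sort each of them and treat it in the same way. An example takes part in $O(\log N)$ such calls, which gives the bound. □

### 4.2. Exact arithmetic for entropy

We use the following consequence of the theorem of Baker and Wüstholz (1993). Fix $\ell$. If $a_1,\dots,a_\ell$ are positive integers at most $N$, and $b_1,\dots,b_\ell$ are integers of absolute value at most $N$, then $\sum b_i\log a_i$ is either zero or at least $\exp(-O((\log N)^{\ell+1}))$ in absolute value.

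**Lemma 2.** *Consider entropy with a fixed number $k$ of classes. There is a number $\gamma=2^{-\mathrm{polylog}}$ such that any two cut values are equal or differ by at least $\gamma$. In polylog time, one can construct a piecewise polynomial $\tilde I$ on $[0,N]$ such that replacing $I$ by $\tilde I$ gives a function $\tilde F$ with $|\tilde F-F|<\gamma/16$. The number of pieces, their degrees, and the lengths of their rational coefficients are polylog.*

**Proof:** The difference of two cut values is a sum of at most $4k+4$ terms $\pm a\log a$, with integers $1\le a\le N$. This gives $\gamma$.

To approximate $I$ within $2^{-p}$, for large $p$, use zero on $[0,2^{-2p}]$. On each remaining interval $[2^j,2^{j+1}]$, expand $I$ about the midpoint. The Taylor series converges geometrically with ratio at most $1/3$, so degree $O(p+\log N)$ suffices. The coefficients can be rounded to lengths polynomial in $p+\log N$. Take $p=\log_2(1/\gamma)+O(1)$. □

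Thus entropy values can be compared exactly in polylog time.

We also normalize every entropy query. Replace $g$ by $g+\gamma/2$ if its relation is $>$, and by $g-\gamma/2$ otherwise. Then use the relation $\ge$. The hits are unchanged, and every point $P$ of the query now satisfies

$$|F(P;Z)-g|\ge\gamma/2. \tag{1}$$

From $\tilde F$ we obtain a rational $\tilde g$ within $\gamma/16$ of $g$. A point of the query gives a hit exactly when $\tilde F(P;Z)\ge\tilde g$.

### 4.3. Queries as regions of the plane

Fix a planar criterion and a query with $Z=(Z_1,Z_2)$. For entropy, the domain of $F(\,\cdot\,;Z)$ is given by $0\le y\le x$ and $0\le Z_2-y\le Z_1-x$. For the quadratic criterion, we take the domain $0<x<Z_1$. For fixed $x$, the function $F$ is convex in $y$ and is smallest at

$$y_0(x)=Z_2\,\frac{x+\lambda}{Z_1+2\lambda},$$

where $\lambda=0$ for entropy.

We look separately for hits with $y\ge y_0(x)$ and for hits with $y\le y_0(x)$. Reflecting the plane exchanges the two tasks, so we describe only the first. For the rest of Section 4, "hit" means a hit with $y\ge y_0(x)$.

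**Definition 3:** The *region* of the query is the set $U$ of all $(x,y)$ for which there is a point $(x,y')$ in the domain with

$$y_0(x)\le y'\le y\qquad\text{and}\qquad F((x,y');Z)\succ g .$$

Since $F$ is nondecreasing in $y$ above $y_0(x)$, the query is hit exactly when one of its points lies in $U$.

For a set $V$ in the plane, write $V(x)=\{y:(x,y)\in V\}$. If $V$ is a translate of a region, then $V(x)$ is closed upwards. Any two such sections are therefore comparable by inclusion.

**Lemma 3.** *There is an absolute constant $r$ with the following property. For any two translated regions $V$ and $V'$, the set $\{x:V(x)\subseteq V'(x)\}$ is a union of at most $r$ intervals, which may be single points.*

**Proof:** The set is defined by one of finitely many first-order formulas over the ordered field of real numbers with exponentiation. The data of the queries and the translations enter as parameters. This structure is o-minimal (Wilkie, 1996). In an o-minimal structure, the subsets of the line defined by a fixed formula have a bounded number of connected components as the parameters vary (van den Dries, 1998, Chapter 3). □

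The algorithm does not compute these intervals. It needs only the following test.

**Lemma 4.** *Consider two queries with regions $U$ and $U'$, vectors $T$ and $T'$ that are sums of example vectors, and a vertical strip $\Sigma$. For entropy, assume that $\Sigma$ is bounded by integers of size $O(N)$. There is a polylog-time* covering test *with these properties:*

*(a) It accepts whenever $(U-T)\cap\Sigma\subseteq U'-T'$.*

*(b) Suppose it accepts. Let $Q\in\Sigma$ be such that $Q+T$ is a point of the first query and $Q+T'$ is a point of the second. If $Q+T\in U$, then $Q+T'\in U'$.*

**Proof:** For the quadratic criterion, the inclusion in (a) is a fixed first-order formula over the real field. By quantifier elimination, it can be decided with $O(1)$ arithmetic operations and comparisons.

For entropy, define $U_{\rm in}$ and $U_{\rm out}$ as in Definition 3, using the inequalities $\tilde F\ge\tilde g+\gamma/4$ and $\tilde F\ge\tilde g-\gamma/4$, respectively. The error in $\tilde F-\tilde g$ is less than $\gamma/8$, so

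$$U_{\rm in}\subseteq U\subseteq U_{\rm out}.$$

These three sets contain the same points of the query. Indeed, if such a point $P$ lies in $U_{\rm out}$, monotonicity gives $F(P;Z)>g-3\gamma/8$. Equation (1) then gives $F(P;Z)\ge g+\gamma/2$, and so $P\in U_{\rm in}$.

Let the test accept when $(U_{\rm in}-T)\cap\Sigma\subseteq U'_{\rm out}-T'$. Both (a) and (b) follow. This inclusion is a sentence over the real field with a bounded number of variables. Its length, degrees and coefficient lengths are polylog. With a fixed number of variables, such a sentence can be decided in time polynomial in these quantities (Collins, 1975). □

### 4.4. Checking all the guesses together

A *block* is an interval of positions. The deletion times of its own items divide time into *epochs*. During one epoch, for every position $i$ in the block,

$$P_i(t)=T(t)+Q_i. \tag{2}$$

Here $T(t)$ is the sum over the items present before the block, and $Q_i$ does not depend on $t$. Thus the block moves rigidly. The first coordinate $x_i$ of $Q_i$ is nondecreasing in $i$.

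**Lemma 5.** *Suppose that at most $R$ queries, where $R\ge2$, have their intervals in one block and their times in one epoch of that block. With $O(R^3\log R\log N)$ covering tests, they can be replaced by $O(R\log R)$ queries with disjoint intervals. Each new query is an old query restricted to a subinterval. Some new query is hit if and only if some old query is hit.*

**Proof:** Number the queries. If query $a$ has time $t_a$ and region $U_a$, put $V_a=U_a-T(t_a)$. By (2), it is hit exactly when $Q_i\in V_a$ for some $i$ in its interval.

Extend $i\mapsto x_i$ by linear interpolation to a nondecreasing function $x(s)$. Call a query *active* at the real number $s$ if $s$ lies between the ends of its interval, ends included. The *leader* at $s$ is the active query with the largest section $V_a(x(s))$. Ties go to the lowest number.

Fix $a<a'$. Consider the set of $s$ at which $a$ is active and either $a'$ is inactive or $V_{a'}(x(s))\subseteq V_a(x(s))$. By Lemma 3 and the monotonicity of $x(s)$, this set is a union of at most $r+2$ intervals. It contains every $s$ at which $a$ leads, and no $s$ at which $a'$ leads. So $a$ and $a'$ alternate only a bounded number of times in the sequence of successive leaders.

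That sequence is therefore a Davenport–Schinzel sequence of bounded order on at most $R$ symbols. Such a sequence has length $O(R\log^*R)$, and in particular $O(R\log R)$ (Szemerédi, 1974; Sharir & Agarwal, 1995).

The ends of the query intervals divide the positions into $O(R)$ *pieces*, each with a constant set of active queries. Ignore pieces with no active query. Dividing further wherever the leader changes gives $O(R\log R)$ intervals of positions, which we call *ideal*. If $[i,j]$ lies in an ideal interval, then over the strip $x_i\le x\le x_j$ the translated region of the leader contains those of all active queries.

Process each piece from left to right. Let $i$ be its first untreated position. Say that an active query $a$ *passes* at $j$ if the covering test accepts it as covering every other active query over $x_i\le x\le x_j$. For each $a$ that passes at $i$, run a binary search in the piece. Keep a lower end at which $a$ passes, and an upper end at which it fails or which lies just beyond the piece. Stop when the ends are adjacent. Choose the query whose search ends with the largest lower end $j$, output it with interval $[i,j]$, and continue from $j+1$.

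By Lemma 4(a), the leader at $i$ passes at every $j\ge i$ in the ideal interval containing $i$. Its search therefore reaches at least the end of that interval, even if passing is not monotone in $j$. Hence at most one output starts in each ideal interval. Each output costs $O(R^2\log N)$ tests.

A hit of a new query is a hit of an old one. Conversely, by Lemma 4(b), a hit of an old query at any position is a hit of the new query assigned to that position. □

Deletions prevent us from applying this lemma to all queries at once. However, shorter blocks have longer epochs. Queries that cannot be compared on a long block become comparable on its parts.

**Lemma 6.** *For a planar criterion, a checking problem of size $n\le N$ can be solved in time $n\cdot2^{O(\sqrt{\log N\log\log N})}$.*

**Proof:** Put $R=2^{\lceil\sqrt{\log N\log\log N}\rceil}$. Divide the positions recursively into at most $R$ nearly equal blocks, until single positions remain. This takes $h\le\lceil\log N/\log R\rceil$ rounds. Each level has at most $n$ blocks and at most $n$ items, and so at most $2n$ pairs of a block and one of its epochs. A two-dimensional range tree on positions and deletion times, built in time $O(n\log N)$, supplies any $P_i(t)$ in polylog time.

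Start with all queries at the top block. At a block with one position, test its queries directly. At any other block, proceed as follows.

1. Sort its queries by epoch. Within each epoch, form groups of $R$ queries, with at most one smaller group.
2. Apply Lemma 5 to each group.
3. Split the resulting intervals at the borders between child blocks, and pass the queries to the children.

These steps preserve the existence of a hit.

Let $q_j$ be the number of queries at level $j$. That level has at most $q_j/R+2n$ groups. Each group produces $O(R\log R)$ queries in step 2. Their intervals are disjoint, so step 3 adds fewer than $R$ more. Thus, for some $\rho=O(\log R)$ with $\rho\ge2$,

$$q_{j+1}\le\rho\,(q_j+2nR).$$

It follows that $q_{j+1}+4nR\le\rho(q_j+4nR)$, and hence $q_j\le5nR\rho^{\,j}$. The total time is $nR^{O(1)}\rho^h$ times a polylog factor. Both $\log R$ and $h\log\rho$ are $O(\sqrt{\log N\log\log N})$. □

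**Proof of Theorem 1:** Apply Lemma 1, using Lemma 6 for the checking problems and Lemma 2 for comparisons of entropy values. □

**Corollary 1.** *For two classes, the recursive entropy discretization of an attribute, with the minimum description length stopping rule of Fayyad and Irani (1993), can be computed in time $N^{1+o(1)}$ plus $O(N)$ evaluations of that rule.*

**Proof:** Grow the greedy tree with $d=1$ and compute the class counts of its nodes from the leaves upwards. The rule depends only on the counts of a node and its children. Apply it from the root downwards. □

## 5. More than two classes

### 5.1. A fixed number of classes

Lemma 5 relies on the plane, but Lemma 1 does not. In higher dimensions, we combine Lemma 1 with point location in small batches, a device that goes back to Yao (1982).

**Theorem 2.** *For each fixed $k$ there is an $\varepsilon_k>0$ such that the greedy tree for $k$ classes, under entropy or the Gini index, can be computed deterministically in time $O(dN^{2-\varepsilon_k})$.*

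**Proof:** We use these facts about cylindrical algebraic decomposition (Collins, 1975; for point location, see Chazelle & Sharir, 1990). Take $M$ polynomials in a fixed number of variables, with degrees and coefficient lengths at most $\Delta$. In time $(M\Delta)^{O(1)}$, one can decompose space into cells on which their signs are constant, and find those signs. Each wall of a cylinder is a specified real root of a polynomial whose degree and coefficient length are $\Delta^{O(1)}$. A rational point of length at most $\Delta$ can therefore be located in time $(\Delta\log M)^{O(1)}$. One performs a binary search in each coordinate, using Sturm sequences for the comparisons.

Consider a checking problem of size $n$. Divide the positions into blocks of length at most $\mu$, using as few blocks as possible. There are $O(n)$ pairs of a block and an epoch, and (2) holds for each pair.

Fix such a pair. Whether position $i$ gives a hit is determined by the signs of polylog many polynomials in the $2k+1$ variables $(T,Z,g)$. Their degrees and coefficient lengths are polylog. For the Gini index this follows by clearing denominators. For entropy, use $\tilde F$ and $\tilde g$ from Section 4.2, and include the linear polynomials that select the pieces of $\tilde I$.

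Build the decomposition for all positions of the block. For each cell and each relation, store running counts of the positions that give a hit. This costs $O((\mu\log N)^C)$ for a constant $C=C(k)$. One point location now answers a query on any subinterval of the block.

The total time is $(n\mu^C+n^2/\mu)$ times a polylog factor. Take $\mu=\lceil n^{1/(C+1)}\rceil$. Lemma 1 applies with $f=N^{1-1/(C+1)}$ times a polylog factor, so any $\varepsilon_k<1/(C+1)$ will do. □

### 5.2. A slowly growing number of classes

In the Orthogonal Vectors problem, we are given $\alpha_1,\dots,\alpha_m$ and $\beta_1,\dots,\beta_m$ in $\{0,1\}^D$, with $D=\lceil\log^2m\rceil$. We must decide whether $\langle\alpha_j,\beta_t\rangle=0$ for some pair. SETH implies that this cannot be done in time $O(m^{2-\varepsilon})$ for any $\varepsilon>0$ (Williams, 2005).

**Theorem 3.** *Assume SETH, and allow repeated attribute values. For every $\varepsilon>0$, no algorithm computes the greedy tree in time $O(N^{2-\varepsilon})$ for two attributes and $O(\log^2N)$ classes. This holds for entropy and for the Gini index.*

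**Proof:** One attribute will remove a small group of examples at each step. At step $t$, a cut on the other attribute will win exactly when $\beta_t$ is orthogonal to some $\alpha_j$.

Fix $0<\delta<1/10$, and let $m$ be large. Constants may depend on $\delta$. Put

$$B=\lceil m^\delta\rceil,\qquad s=B^2,\qquad W=msB,\qquad \ell=\lceil1/\delta\rceil .$$

*Packets.* The classes come in pairs. A *packet* of size $u$ and integer bias vector $e$ has $u+e_i$ and $u-e_i$ examples in the two classes of pair $i$. Sizes and biases add under unions.

On a packet, $\Phi$ is a term proportional to $u$ plus a fixed positive multiple of a function $\Psi(u,e)$. For the Gini index, $\Psi=|e|^2/u$. For entropy,

$$\Psi=\sum_i\Big[(u+e_i)\log\Big(1+\frac{e_i}{u}\Big)+(u-e_i)\log\Big(1-\frac{e_i}{u}\Big)\Big].$$

In both cases,

$$|e|^2/u\le\Psi(u,e)\le|e|^2/u+|e|^4/u^3. \tag{3}$$

The term proportional to $u$ contributes equally to all cuts of a node, so we score cuts by $\Psi$ alone.

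Reserve one pair of classes, and let $a$ be its unit bias vector. Put $g=\Psi(2s,a)$ and $H=gW$. Then $g\sim1/(2s)$ and $H\sim mB/2$. For $1\le j,t\le m$, define

$$n_t=2W+(3m-2t+1)s,\qquad x_j=(2j-m-1)s,\qquad \theta_{jt}=\frac g4\Big(n_t-\frac{x_j^2}{n_t}\Big).$$

We shall construct integer vectors $X_j$ and $Y_t$ on $D+O(1)$ unreserved pairs such that

$$|X_j+Y_t|^2=\theta_{jt}+B^2\big(1-2\langle\alpha_j,\beta_t\rangle\big)+O(B). \tag{4}$$

Their norms will be $O(\sqrt H)$, and each coordinate will change by $O(B)$ between consecutive indices.

*The inner products.* Put

$$\xi_j=\frac{\sqrt H}{8B}\Big(\frac{x_jB}{W}\Big)^2,\qquad \eta_t=\frac{\sqrt H}{B}\cdot\frac{W}{n_t}.$$

Then $2\xi_j\eta_t=gx_j^2/(4n_t)$. Both numbers lie in $[0,\sqrt H/B]$ and change by at most 1 between consecutive indices.

Let $\xi^{(0)}$ be the integer part of $\xi=\xi_j$, and let $\xi^{(1)},\dots,\xi^{(\ell)}$ be its first fractional digits in base $B$. Use the same notation for $\eta=\eta_t$. Since $B^\ell\ge\sqrt H$,

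$$\xi\eta=\xi^{(0)}\eta^{(0)}+\sum_{i=1}^{\ell}\xi^{(i)}\Big\lfloor\frac{\eta^{(0)}}{B^i}\Big\rfloor+\sum_{i=1}^{\ell}\Big\lfloor\frac{\xi^{(0)}}{B^i}\Big\rfloor\eta^{(i)}+O(B).$$

Let $X'_j$ list the first factors of these $2\ell+1$ products, followed by $B\alpha_j$. Let $-Y'_t$ list the second factors, followed by $B\beta_t$. Then

$$2\langle X'_j,Y'_t\rangle=-\frac{gx_j^2}{4n_t}-2B^2\langle\alpha_j,\beta_t\rangle+O(B). \tag{5}$$

The squared norms of these vectors are $O(H/B^2+DB^2)=o(H)$. Between consecutive indices, the coordinates change by at most $B$, and the squared norms change by $O(\sqrt H+DB^2)=O(\sqrt H)$.

*The norms.* Given $\tau=(1/4+o(1))H$, we write it approximately as a sum of squares. Put $c_i=\lceil\sqrt H/B^i\rceil$ for $1\le i\le\ell$, and $c_0=0$. Starting from $r_0=\tau-\sum_ic_i^2$, define

$$z_i=\Big\lfloor\sqrt{c_i^2+r_i}\Big\rfloor,\qquad r_{i+1}=c_i^2+r_i-z_i^2\qquad(0\le i\le\ell).$$

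We have $0\le r_{i+1}\le2z_i+1$. For $i\ge1$, we also have $0\le z_i-c_i\le r_i/(2c_i)$. By induction, $r_i=O(Bc_i)$ and $z_i=c_i+O(B)$ for $1\le i\le\ell$. Since $c_\ell=1$,

$$\sum_i z_i^2=\tau-r_{\ell+1}=\tau+O(B).$$

If $\tau$ changes by $O(\sqrt H)$, then $z_0$ changes by $O(1)$ and every other $z_i$ changes by $O(B)$.

To form $X_j$, append to $X'_j$ the numbers $z_i$ for $\tau=H/4-|X'_j|^2$. To form $Y_t$, append to $Y'_t$ the numbers $z_i$ for

$$\tau=gn_t/4+B^2-H/4-|Y'_t|^2 .$$

Use disjoint sets of new coordinates for the two, and fill the remaining entries with zeros. Together with (5), this proves (4). Computing the real quantities to $O(\log m)$ bits keeps the errors within the stated bounds.

*The training set.* Put $Y_{m+1}=Y_m$. The examples form the following packets. All examples in a packet have the same values of the attributes $A_1$ and $A_2$.

| $A_1$ | $A_2$ | Size | Bias |
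|---|---|---|---|
| $0$ | $t=1,\dots,m$ | $s$ | $Y_t-Y_{t+1}+(-1)^ta$ |
| $m$ | $t=1,\dots,m$ | $s$ | $Y_{t+1}-Y_t$ |
| $j=1,\dots,m-1$ | $m+1$ | $s$ | $X_{j+1}-X_j$ |
| $0$ | $m+1$ | $W$ | $X_1+Y_m$ |
| $m$ | $m+1$ | $W$ | $-X_m-Y_m$ |

No bias coordinate exceeds the size in absolute value, so these packets exist. Let $S_t$ consist of the examples with $A_2\ge t$. Its bias is $0$ or $\pm a$.

Fix $t\le m$. A cut of $S_t$ on $A_2$ separates its first $i$ values from $S_{t+i}$. The first side has size $2si$. Its bias is $\pm a$ for odd $i$ and $0$ for even $i$. By (3), the score is $g+O(1/W)$ when $i=1$, and at most $g/2+O(1/W)$ otherwise. So $i=1$ is best.

The cut $A_1<j$ has sides of sizes $u$ and $u'$, both of order $W$, with $u+u'=n_t$ and $u-u'=x_j$. Apart from a possible term $\pm a$, their biases are $X_j+Y_t$ and its negative. Also $\theta_{jt}=guu'/n_t$. By (3) and (4), the score of this cut is

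$$g+\frac{n_t}{uu'}\Big(B^2\big(1-2\langle\alpha_j,\beta_t\rangle\big)+O(B)\Big).$$

The factor $n_t/(uu')$ has order $1/W$. Hence the best cut of $S_t$ uses $A_1$ exactly when $\beta_t$ is orthogonal to some $\alpha_j$. Otherwise it uses $A_2$, and its right child is $S_{t+1}$.

An orthogonal pair therefore exists exactly when one of the first $m$ nodes on the rightmost path tests $A_1$. There are $2D+O(1)=O(\log^2N)$ classes and $N=O(m^{1+3\delta}\log^2m)$ examples. The construction takes time $N$ times a polylog factor. We may assume $\varepsilon<1$. For small enough $\delta$, an $O(N^{2-\varepsilon})$ algorithm would then solve Orthogonal Vectors in time $O(m^{2-\varepsilon/2})$. □

## 6. Conclusion

The boundary point theorem showed that the entropy heuristic can be made faster without changing its decisions. For two classes, the saving can be carried almost to its limit: the exact tree can be computed within a factor $N^{o(1)}$ of the time needed to read the data, however unbalanced it is. Under SETH, no comparable result holds for $O(\log^2N)$ classes when attribute values may repeat.

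These are asymptotic worst-case results. We have not implemented the algorithms, and their constants are large, particularly for exact entropy comparisons. On shallow trees the ordinary scan should remain preferable. It remains open whether the factor $N^{o(1)}$ can be made polylogarithmic, and whether almost linear time is possible for three classes.
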